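# On the maximization of min-quasiconvex functions on the integer points of a polytope in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that, in fixed dimension, the minimum of $p$ quasiconvex functions can be maximized exactly on the integer points of a rational polytope in deterministic polynomial time. The number $p$ is part of the input, and the functions are accessed only through an oracle that compares their values at feasible integer points. In the same setting we compute the integer hull of a polytope from which $p$ arbitrary convex sets, given by membership oracles, have been removed. Thus bounded integer programs with linear and reverse convex constraints are polynomially solvable in fixed dimension. Both results follow from a theorem on arbitrary colourings of the integer points of a polytope.

**Keywords** Global maximization · Integer hull · Integer programming in fixed dimension · Quasiconvex function · Reverse convex constraint

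## 1 Introduction

The subject of this paper is the problem

$$(P)\qquad \text{maximize } f(x):=\min_{i\in\overline{1,p}}f_i(x)\ \text{ subject to } x\in C,$$

where $\overline{1,p}:=\{1,\dots,p\}$ and each $f_i$ is quasiconvex, that is, its sublevel sets $[f_i\le t]$ are convex. For one convex function, Strekalovski [17] characterized a solution $\bar x$ by a first order condition imposed on the whole level set of $\bar x$. Tsevendorj [18] treated several convex functions on a compact convex set by means of the sets

$$C_k(\bar x):=\{y\in C\mid f_j(y)>f(\bar x)\ \ \forall j\ne k\}.$$

Zălinescu [20, Props. 13, 14] showed that such conditions need neither the convexity of the functions nor that of $C$. Let $N$ denote the normal cone and $I(x):=\{i\mid f_i(x)=f(x)\}$. Every solution satisfies

$$N([f_k\le f(\bar x)],x)\subset N(C_k(\bar x),x)\qquad\forall k\in I(\bar x),\ \forall x\in[f_k=f(\bar x)],\tag{1}$$

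and a similar condition is sufficient under mild hypotheses.

These conditions therefore apply to discrete sets. To use them, however, one has to know the convex hull of $C_k(\bar x)$, which is obtained by removing $p-1$ convex sets from $C$. We ask whether this hull, and with it a solution of $(P)$, can be found efficiently when $C$ is the set of integer points of a rational polytope in $\mathbb R^n$.

The dimension has to be fixed, since $(P)$ contains integer linear programming. For fixed $n$, Lenstra [15] solved the linear case in polynomial time, and his theorem extends to convex minimization under convex constraints [8, 13]. Maximization with $p=1$ is also polynomial, because $\operatorname{conv}C$ has polynomially many vertices (Hayes and Larman [10], Cook et al. [5]) and these can be listed (Hartmann [9]). The same list decides whether one convex set contains $C$. For several removed sets, Hildebrand and Göß [11] obtained a polynomial feasibility algorithm when the number of nonlinear sets is fixed and the sets have an additional structure, called a boundary hyperplane cover. We know of no earlier polynomial algorithm even for two arbitrary convex sets.

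One cannot simply replace the removed sets by their integer hulls, since for a ball of radius $R$ this hull has of the order of $R^{n(n-1)/(n+1)}$ vertices [4]. Moreover, one convex and one reverse convex quadratic constraint together give an NP-hard problem already in the plane [16].

We show that for fixed $n$ no restriction on the number or the shape of the removed convex sets is needed. With comparison and membership oracles, respectively, one can solve $(P)$ exactly (Theorem 8) and compute the convex hull of the remaining integer points (Theorem 10) in polynomial time. In particular, the cones $N(C_k(\bar x),x)$ in (1) have a polynomial description, and optimality reduces to polynomially many inequalities (Corollary 11).

## 2 Optimality conditions in the min-convex case

From now on $n\ge1$ is fixed and

$$D:=\{x\in\mathbb R^n\mid \langle a_j,x\rangle\le b_j\ \ \forall j\in\overline{1,m}\},\qquad C:=D\cap\mathbb Z^n .$$

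The set $D$ is nonempty and bounded. The entries of the $a_j$ and the $b_j$ are integers of absolute value at most $2^\ell$, where $\ell\ge1$. By Cramer's rule $D\subset[-R,R]^n$ with $R:=n!\,2^{n\ell}$. Constants in $O(\cdot)$ depend only on $n$. *Polynomial* means polynomial in $m$, $p$ and $\ell$, with a degree that may depend on $n$. An oracle call counts as one step.

We shall describe sets of integer points in the form

$$U=\{x\in\mathbb Z^n\mid g_j(x)>0\ \ \forall j\in\overline{1,q}\},\tag{2}$$

with $g_j:\mathbb R^n\to\mathbb R$ convex. In the applications $q=p+m$, and the constraint $x\in D$ is expressed by the last $m$ functions,

$$g_{p+j}(x):=b_j+1-\langle a_j,x\rangle\qquad(j\in\overline{1,m}).\tag{3}$$

Our basic tool is a reflection. If $h$ is an affine minorant of $g$ with $h(x)=g(x)$, then

$$h(2x-y)=2g(x)-h(y)\ge 2g(x)-g(y)\qquad\forall y\in\mathbb R^n.\tag{4}$$

A finite convex function has such a minorant at every point. Reflections, together with a dyadic classification of slacks, were used for linear constraints in [5, 10]. Inequality (4) shows that they remain available for reverse convex constraints.

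We also use Doignon's theorem [6]: if finitely many convex sets in $\mathbb R^n$ have no common integer point, then some $2^n$ or fewer of them have none. The lexicographic order is denoted by $\prec$.

**Lemma 1** *Let $x$ be the lexicographically least point of the set $U$ in (2). There exists $J\subset\overline{1,q}$ with $|J|\le2^n-1$ having the following property. If $g_j(x)\le t_j<2g_j(x)$ for $j\in J$, then $x$ is the lexicographically greatest point of*

$$\{y\in\mathbb Z^n\mid g_j(y)\le t_j\ \ \forall j\in J\}.$$

*Proof* Take affine minorants $h_j$ of $g_j$ with $h_j(x)=g_j(x)$. The convex sets $[h_j>0]$ and $\{u\mid u\prec x\}$ have no common integer point. Doignon's theorem gives at most $2^n$ of them with this property. The set $\{u\mid u\prec x\}$ is among them, because all the others contain $x$. Let $J$ index the remaining ones.

If $y\in\mathbb Z^n$ and $g_j(y)\le t_j$ for $j\in J$, then $h_j(2x-y)>0$ for $j\in J$ by (4). Hence $2x-y\prec x$ is false, which means that $y\preceq x$. $\square$

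**Proposition 2** *Let $f_i:\mathbb R^n\to\mathbb R$ be convex and integer valued on $C$, and let $\bar x\in C$. Set $g_i:=f_i-f(\bar x)$ for $i\in\overline{1,p}$, define $g_{p+j}$ by (3), and take an integer $e\ge0$ such that all $g_j\le2^e$ on $C$. For $J\subset\overline{1,p+m}$ with $|J|\le2^n-1$ and $t\in\{1,2,4,\dots,2^e\}^J$, let $y(J,t)$ be the lexicographically greatest point of*

$$\{y\in C\mid g_j(y)\le t_j\ \ \forall j\in J\},$$

*whenever this set is nonempty. Then $\bar x$ is a solution of $(P)$ if and only if $f(y(J,t))\le f(\bar x)$ for all these points.*

*Proof* Necessity is clear. If $\bar x$ is not a solution, then $U=C\cap[f>f(\bar x)]$ is finite and nonempty. Let $x$ be its least point and take $J$ from Lemma 1. Since $1\le g_j(x)\le2^e$, we may take for $t_j$ the least power of $2$ that is at least $g_j(x)$. Then $y(J,t)=x$ and $f(x)>f(\bar x)$. $\square$

The number of pairs $(J,t)$ is polynomial in $m$, $p$ and $e$, and each $y(J,t)$ solves a convex integer program. For continuous variables, the idea of reversing constraints to obtain convex subproblems is due to Ueing [19]. He reverses the active constraints. At an integer point no constraint need be active, and the powers of $2$ compensate for this.

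Proposition 2 relies on convexity and on a bound for the values. The method of the next two sections needs neither.

## 3 Integer points outside finitely many convex sets

We show that a set of the form (2) is covered by few sets, each comparable with a convex set whose integer points all lie in $U$. The first lemma is a form of the quantitative Helly theorem of Bárány, Katchalski and Pach [3]. Its proof by a maximal determinant is close to that in [1].

**Lemma 3** *Let $h_1,\dots,h_q$ be affine functions on $\mathbb R^d$, $d\ge1$, which are all positive at some common point. For $J\subset\overline{1,q}$ set $Q_J:=\bigcap_{j\in J}[h_j\ge0]$, and assume that $Q:=Q_{\overline{1,q}}$ is bounded. Then there exists $J$ with $1\le|J|\le2d$ such that*

$$Q_J-Q_J\subset d(d+2)(Q-Q).$$

*Proof* We may assume that the centroid of $Q$ is $0$. Then $-Q\subset dQ$, by a classical property of the centroid. Each $h_j$ is positive on $\operatorname{int}Q$, so after scaling $h_j=1-\langle c_j,\cdot\rangle$. Since $Q$ is bounded, its polar is $Q^\circ=\operatorname{conv}\{c_1,\dots,c_q\}$ and $0\in\operatorname{int}Q^\circ$. Moreover, $-Q^\circ\subset dQ^\circ$.

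Number the vectors so that $|\det(c_1,\dots,c_d)|$ is maximal. By Cramer's rule, each $c_j$ is a linear combination of $c_1,\dots,c_d$ with coefficients in $[-1,1]$. The point $c:=-d^{-2}(c_1+\dots+c_d)$ belongs to $Q^\circ$, so it lies on a segment from $0$ to a facet of $Q^\circ$. Hence $c$ is a convex combination of $0$ and at most $d$ of the $c_j$. Let $J$ consist of their indices and of $1,\dots,d$.

For $u\in Q_J$ we have $\langle c_i,u\rangle\le1$ for $i\le d$, and $\sum_{i\le d}\langle c_i,u\rangle\ge-d^2$. Thus $\sum_{i\le d}|\langle c_i,u\rangle|\le d^2+2d$, whence $\langle c_j,u\rangle\le d(d+2)$ for every $j$. So $Q_J\subset d(d+2)Q$. $\square$

A *lattice subspace* is an affine subspace of $\mathbb R^n$ spanned by its integer points.

**Proposition 4** *Let $U$ be as in (2), and assume that $1\le g_j\le2^e$ on $U$ for all $j$, where $e$ is an integer. Let $H$ be a lattice subspace of dimension $d\ge1$. For $x\in U\cap H$ choose affine minorants $h_j^x$ of $g_j$ with $h^x_j(x)=g_j(x)$, and assume that*

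$$Q(x):=\{u\in H\mid h_j^x(u)\ge0\ \ \forall j\in\overline{1,q}\}$$

*is bounded.*

(i) *The polytope $Q(x)$ has dimension $d$, and $\mathbb Z^n\cap\operatorname{ri}Q(x)\subset U$.*

(ii) *If $x_1,\dots,x_r\in U\cap H$ satisfy*

$$x_t\notin x_s+d(d+2)\big(Q(x_s)-Q(x_s)\big)\qquad\text{whenever } s<t,$$

*then $r\le(q(e+1))^{2d}$.*

*Proof* (i) All $h_j^x$ are positive at $x$. Hence $Q(x)$ is a neighbourhood of $x$ in $H$, and $g_j\ge h_j^x>0$ on $\operatorname{ri}Q(x)$.

(ii) Apply Lemma 3 to $Q(x)$ in $H$, and let $J(x)$ be the resulting index set. Define the *type* of $x$ as

$$\{(j,\lfloor\log_2g_j(x)\rfloor)\mid j\in J(x)\}.$$

There are at most $(q(e+1))^{2d}$ types. If $x$ and $y$ have the same type, then $g_j(y)<2g_j(x)$ for $j\in J(x)$. By (4), both $x$ and $2x-y$ belong to $Q(x)_{J(x)}$. Their difference $y-x$ therefore belongs to $d(d+2)(Q(x)-Q(x))$. Consequently $x_1,\dots,x_r$ have distinct types. $\square$

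The bound in (ii) depends only on the number and the range of the functions $g_j$. We shall apply it to polyhedral functions whose number of affine pieces grows during the computation.

A *box* in $H$ is a set

$$B=\{v+z_1v_1+\dots+z_dv_d\mid z_j\in\overline{1,w_j}\ \ \forall j\},$$

where $v\in H\cap\mathbb Z^n$ and $v_1,\dots,v_d$ is a basis of the lattice $(H-v)\cap\mathbb Z^n$. The positive integers $w_j$ are its *sides*. By fixing $z_j$ we cover $B$ with $w_j$ lattice subspaces of dimension $d-1$.

The next lemma is a variant of the rounding and basis reduction step of Lenstra [15]. We state it in coordinates that identify $H\cap\mathbb Z^n$ with $\mathbb Z^d$.

**Lemma 5** *There is a positive integer $\gamma$, depending only on $n$, with the following property. Let $1\le d\le n$, let $Q\subset\mathbb R^d$ be a $d$-dimensional polytope given by rational inequalities, and let $x\in\mathbb Z^d$. In time polynomial in the size of these data one can compute a box*

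$$B\supset\mathbb Z^d\cap\big(x+d(d+2)(Q-Q)\big)$$

*such that some side of $B$ is at most $\gamma$, or else $|B|\le\gamma\,|\mathbb Z^d\cap\operatorname{int}Q|$.*

*Proof* Among the simplices spanned by vertices of $Q$, choose one of largest volume. Consider affine coordinates in which it is $\operatorname{conv}\{0,e_1,\dots,e_d\}$. By maximality, $Q\subset[-1,1]^d$ in these coordinates. Let $\|\cdot\|$ be $2d$ times the corresponding Euclidean norm, and let $o$ be the point all of whose coordinates are $1/(2d)$. Then

$$\{u\mid\|u-o\|\le1\}\subset Q\subset\{u\mid\|u-o\|\le4d^2\}.$$

The algorithm of [14] gives a basis $v_1,\dots,v_d$ of the original lattice $\mathbb Z^d$ such that $\prod_j\|v_j\|$ is at most $2^{d^2}$ times the determinant of the lattice, measured in this norm. By Cramer's rule and Hadamard's inequality, $u=\sum_jz_jv_j$ implies $|z_j|\,\|v_j\|\le2^{d^2}\|u\|$. With $\sigma:=8d^3(d+2)2^{d^2}$, the box

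$$B:=\Big\{x+\sum_jz_jv_j\ \Big|\ z_j\in\mathbb Z,\ |z_j|\le\sigma/\|v_j\|\ \ \forall j\Big\}$$

therefore contains the required points.

If $\|v_j\|>1/d$ for some $j$, then the $j$-th side is at most $2d\sigma+1$. Otherwise, consider the parallelepiped

$$\Big\{o+\sum_jt_jv_j\ \Big|\ |t_j|\le(2d\|v_j\|)^{-1}\ \ \forall j\Big\}\subset\operatorname{int}Q .$$

Each $t_j$ ranges over a closed interval of length $(d\|v_j\|)^{-1}\ge1$, so this set contains at least $\prod_j(2d\|v_j\|)^{-1}$ integer points. On the other hand, $|B|\le\prod_j(3\sigma/\|v_j\|)$. Thus we may take for $\gamma$ the largest value of $(6d\sigma)^d$ for $d\le n$. $\square$

We call a box *thin* if some side is at most $\gamma$, and *thick* otherwise. For an integer $M\ge1$ put $s_j:=\lceil w_j/M\rceil$, and let $\Gamma(B,M)$ consist of the points of $B$ for which $s_j$ divides $z_j$ for all $j$. Clearly $|\Gamma(B,M)|\le M^d$.

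**Lemma 6** *If $K$ is convex and $K\cap\Gamma(B,M)=\emptyset$, then $|K\cap B|\le d|B|/M$.*

*Proof* Let $K_j$ be the set of points of $K\cap B$ for which $s_i$ divides $z_i$ for all $i\le j$. Then $K_0=K\cap B$ and $K_d=\emptyset$.

The set $K_{j-1}$ lies on at most $\prod_{i<j}(w_i/s_i)\prod_{i>j}w_i$ lines of direction $v_j$. On each of them, the values of $z_j$ form an interval of integers. An interval containing exactly $\mu$ multiples of $s_j$ has at most $s_j\mu+s_j-1$ elements, and $s_j-1<w_j/M$. Hence

$$s_1\cdots s_{j-1}|K_{j-1}|\le s_1\cdots s_j|K_j|+|B|/M .$$

Summing over $j\in\overline{1,d}$ gives the conclusion. $\square$

## 4 Maximization of min-quasiconvex functions

The following theorem is our main result. No assumption is made on the colour classes.

**Theorem 7** *Let $n$ be fixed, and let $\chi:C\to\overline{1,p}$ be an arbitrary map given by an oracle. A deterministic algorithm computes in polynomial time a set $S\subset C$ such that*

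$$C\subset\bigcup_{i=1}^p\operatorname{conv}S_i,\qquad\text{where } S_i:=\{x\in S\mid\chi(x)=i\}.\tag{5}$$

*It calls the oracle only at the points of $S$, and*

$$|S|=O\big(((m+p)\ell)^{2n^2+2n+1}\big).$$

*Proof* We start with $S=\emptyset$. To *query* a point of $C$ means to ask for its colour and add it to $S$. The set

$$U:=C\setminus\bigcup_i\operatorname{conv}S_i$$

can only decrease, and we have to make it empty.

*Step 1. Description of $U$.* For nonempty $T\subset C$, the polytope $\operatorname{conv}T$ is the solution set of the inequalities $\langle c,x\rangle\le\max_{y\in T}\langle c,y\rangle$, where $\pm c$ runs over the cross products of $n-1$ vectors chosen among the unit vectors and the differences of points of $T$. (For $n=1$ take $c=\pm1$. The unit vectors take care of the case $\dim\operatorname{conv}T<n$.) Define

$$g_T(x):=\max_c\Big(\langle c,x\rangle-\max_{y\in T}\langle c,y\rangle\Big),\qquad g_\emptyset:=1 .$$

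Then $g_T$ is convex, it is integer valued on $\mathbb Z^n$, and $[g_T\le0]=\operatorname{conv}T$. The entries of each $c$ are at most $(n-1)!\,(2R)^{n-1}$ in absolute value. So there is an integer $e=O(\ell)$, independent of $T$, such that $g_T$ and the functions (3) are at most $2^e$ on $C$.

With $g_i:=g_{S_i}$ for $i\in\overline{1,p}$ and the functions (3), the set $U$ has the form (2), and $1\le g_j\le2^e$ on $U$. For $h_j^x$ we take an affine piece of $g_j$ that is active at $x$. The functions (3) make $Q(x)$ bounded, since $D$ is bounded. Hence Proposition 4 applies, with the same $q=p+m$ and the same $e$ at every moment.

*Step 2. The procedure.* We describe how to *clear* a lattice subspace $H$, that is, how to achieve $U\cap H=\emptyset$. The subspace is given by an integer point and a lattice basis. The algorithm consists in clearing $\mathbb R^n$.

If $d:=\dim H=0$, query the point of $H$ provided it lies in $C$. If $d\ge1$, repeat the following round as long as $U\cap H\neq\emptyset$.

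(a) Keeping $S$ fixed, choose successively points
$$x_t\in(U\cap H)\setminus(B_1\cup\dots\cup B_{t-1}),$$
where $B_s$ is the box in $H$ that Lemma 5 assigns to $Q(x_s)$ and $x_s$. Stop when the boxes $B_1,\dots,B_r$ cover $U\cap H$.

(b) Cover each thin box by at most $\gamma$ lattice subspaces of dimension $d-1$, and clear these.

(c) Put $M:=2d\gamma r$. For each thick box $B_t$, query all points of $\Gamma(B_t,M)\cap C$.

By Proposition 4(ii), part (a) stops with

$$r\le(q(e+1))^{2d}.\tag{6}$$

*Step 3. The number of rounds.* Consider

$$\kappa:=\max\{|K\cap\mathbb Z^n|\mid K\subset H\text{ convex},\ K\cap\mathbb Z^n\subset U\}.$$

We claim that a round at least halves $\kappa$. Let $U,\kappa$ refer to the beginning of the round and $U',\kappa'$ to its end. By Proposition 4(i) and Lemma 5, every thick box satisfies $|B_t|\le\gamma\kappa$.

Let $K\subset H$ be convex with $K\cap\mathbb Z^n\subset U'$. The integer points of $K$ are covered by the boxes, because $U'\subset U$. By (b), none of them lies in a thin box. If $B_t$ is thick, then every point of $\Gamma(B_t,M)$ either lies outside $C$ or has been queried, so it does not belong to $U'$. Thus $K\cap\Gamma(B_t,M)=\emptyset$, and Lemma 6 gives

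$$|K\cap\mathbb Z^n|\le\sum_{B_t\text{ thick}}\frac{d|B_t|}{M}\le\frac{rd\gamma\kappa}{M}=\frac\kappa2 .$$

Hence $\kappa'\le\kappa/2$. Initially $\kappa\le(2R+1)^n$, so $\kappa=0$ after $O(\ell)$ rounds. Singletons being convex, this means that $U\cap H=\emptyset$.

*Step 4. The number of queries.* Put $W:=(m+p)\ell$, and let $\tau_d$ be the largest total number of queries and recursive calls made in clearing a subspace of dimension $d$. Then $\tau_0\le1$. By (6) and Step 3,

$$\tau_d=O\big(W^{2d+1}(\tau_{d-1}+W^{2d^2})\big).$$

Since $2(d-1)^2+2(d-1)+1\le2d^2$ for $d\ge1$, induction gives $\tau_d=O(W^{2d^2+2d+1})$.

*Step 5. The running time.* The set $S$ always has polynomial size, so the affine pieces of all $g_j$ can be listed in polynomial time. A box is computed from the data of $H$, a point of $C$, and $q$ inequalities of size $O(\ell)$. The recursion has depth at most $n$. Therefore all boxes and subspaces have descriptions of polynomial size.

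It remains to find $x_t$ in (a), or to recognize that there is none. In the lattice coordinates of $H$, membership in the sets $\operatorname{conv}S_i$ and $B_s$ is decided by a polynomial number $\nu$ of integer inequalities $\langle c,z\rangle\le\beta$. An integer point satisfies either such an inequality or $\langle c,z\rangle\ge\beta+1$. The hyperplanes $\langle c,z\rangle=\beta+\frac12$ divide $\mathbb R^d$ into at most $(\nu+1)^d$ regions. Hence at most this many combinations of alternatives are realized by integer points.

Insert the inequalities one at a time, and keep only the combinations realized in $C\cap H$. Lenstra's algorithm [15] tests each combination in polynomial time and supplies a point realizing it. If a point $x_t$ exists, then one of the points obtained at the end can serve as $x_t$. $\square$

Goldberg and Marmolejo-Cossío [7] also query labels and form convex hulls. In their work the classes come from a convex partition of a simplex, and the hulls are only required to be $\varepsilon$-dense. In Theorem 7 the colouring is arbitrary and every integer point is covered.

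**Theorem 8** *Let $n$ be fixed, $C\ne\emptyset$, and let $f_1,\dots,f_p:D\to\mathbb R$ be quasiconvex. Assume that an oracle compares $f_i(x)$ with $f_j(y)$ for given $i,j$ and $x,y\in C$. Then a solution of $(P)$ can be found in deterministic polynomial time.*

*Proof* Apply Theorem 7 to $\chi(x):=\min I(x)$, which is computed with $p-1$ comparisons. Let $x\in C$. By (5), $x\in\operatorname{conv}S_i$ for some $i$, and so

$$f(x)\le f_i(x)\le\max_{y\in S_i}f_i(y)=\max_{y\in S_i}f(y).$$

Hence a best point of $S$ is a solution of $(P)$. $\square$

No continuity is assumed, and the running time does not depend on the size of the values. The proof uses only one active index at each queried point and the order of the values of $f$ on $S$. Continuous variables can be admitted at a cost polynomial in the number of digits of accuracy.

**Corollary 9** *Let $n$ be fixed, $0\le n_0\le n$, and $X:=D\cap(\mathbb Z^{n_0}\times\mathbb R^{n-n_0})\ne\emptyset$. Let the $f_i$ be quasiconvex on $D$, with a comparison oracle at the rational points of $X$. Assume that $f$ is $\lambda$-Lipschitz for the maximum norm, and let $\lambda,\varepsilon>0$ be given rationals. Then a point $x\in X$ with $f(x)\ge\max_Xf-\varepsilon$ can be found in time polynomial in $m$, $p$, $\ell$ and the binary sizes of $\lambda$ and $\varepsilon$.*

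*Proof* Let $\Delta$ be the product of the absolute values of the nonzero minors of the matrix with rows $a_j$. It has polynomial size because $n$ is fixed. Put $M:=\lceil2nR\lambda/\varepsilon\rceil$.

Fix a maximizer, and consider the section of $D$ on which the first $n_0$ coordinates agree with it. The vertices of this section lie in $\Delta^{-1}\mathbb Z^n$, and the maximizer is a convex combination of $n+1$ of them. Round $n$ of the weights down to multiples of $1/M$, and add the remainder to the last weight. The point moves by at most $2nR/M\le\varepsilon/\lambda$, and it now belongs to

$$D\cap\big(\mathbb Z^{n_0}\times(\Delta M)^{-1}\mathbb Z^{n-n_0}\big).$$

After scaling the last $n-n_0$ coordinates, Theorem 8 applies to this set. $\square$

**Remark 1** The hypotheses of Theorem 8 are needed in the following senses.

(i) Unless $\mathrm P=\mathrm{NP}$, the polytope cannot be replaced by a convex set with one quadratic constraint, even for $n=2$ and $p=1$. Given positive integers $\alpha,\beta,\delta$, it is NP-complete to decide whether $x^2\equiv\alpha\pmod\beta$ has a solution with $1\le x\le\delta$ [16]. This holds exactly when the convex function $x^2-\beta y$ has maximum $\alpha$ on the integer points of
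$$\{(x,y)\mid 1\le x\le\delta,\ |y|\le\alpha+\delta^2,\ x^2-\beta y\le\alpha\}.$$

(ii) The values of $f$ alone do not suffice. For $s\in\mathbb Z$, the function $\min\{(x-s+1)^+,(s+1-x)^+\}$ vanishes at every integer except $s$, so finding $s$ from its values requires exhaustive search.

(iii) Maximization cannot be replaced by minimization. The function equal to $0$ at $s$ and to $1$ elsewhere is quasiconvex, and it again forces exhaustive search.

**Remark 2** The set $S$ in (5) must contain every vertex of $\operatorname{conv}C$. There can be of the order of $\ell^{\,n-1}$ such vertices with $m$ depending only on $n$ [2]. The exponent in Theorem 7 must therefore grow at least linearly with $n$. We do not know whether quadratic growth is necessary.

## 5 Reverse convex constraints and finite optimality conditions

In this section $K_1,\dots,K_p\subset\mathbb R^n$ are arbitrary convex sets. For $x\in C$, an oracle tells whether $x\in K_i$.

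**Theorem 10** *Let $n$ be fixed and $E:=C\setminus(K_1\cup\dots\cup K_p)$. One can compute in deterministic polynomial time a set $V\subset E$ with*

$$\operatorname{conv}V=\operatorname{conv}E,\qquad |V|=O\big(((m+p)\ell)^{2n^2+2n+1}\big).$$

*In particular, $E=\emptyset$ if and only if $V=\emptyset$. If $E\neq\emptyset$, every quasiconvex function on $D$ attains its maximum over $E$ at a point of $V$.*

*Proof* Let $\chi(x)$ be the least $i$ with $x\in K_i$, and let $\chi(x):=p+1$ for $x\in E$. Apply Theorem 7 and set $V:=S_{p+1}$. For $i\le p$, the set $\operatorname{conv}S_i$ is contained in $K_i$, so it does not meet $E$. By (5), $E\subset\operatorname{conv}V$. $\square$

With no removed sets, this gives the polynomiality of the integer hull known from [5, 9], with a larger exponent. For bounded problems, Theorem 10 removes both restrictions of [11] mentioned in the Introduction. It applies, for instance, to any number of constraints $\varphi_i(x)\ge0$, where the $\varphi_i$ are quasiconvex polynomials with integer coefficients and degrees written in unary. In that case the oracle can be evaluated directly, and the algorithm is polynomial in the usual sense.

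We can now answer the question raised by (1).

**Corollary 11** *Under the hypotheses of Theorem 8, let $\bar x\in C$ and $k\in\overline{1,p}$. One can compute in polynomial time a set $V\subset C_k(\bar x)$ such that*

$$N(C_k(\bar x),x)=\{x^*\mid\langle v-x,x^*\rangle\le0\ \ \forall v\in V\}\qquad\forall x\in\mathbb R^n.$$

*Moreover, $\bar x$ is a solution of $(P)$ if and only if $f_k(v)\le f(\bar x)$ for every $v\in V$.*

*Proof* Apply Theorem 10 to the sets $[f_j\le f(\bar x)]$, $j\ne k$. Membership in them is decided by comparisons. The first assertion holds because a normal cone depends only on the convex hull of the set. Next, $\bar x$ is a solution exactly when $C_k(\bar x)\subset[f_k\le f(\bar x)]$. The latter set is convex, so it suffices to test the points of $V$. $\square$

Finally, we treat problems in which only some of the reverse convex constraints have to hold. For $x\in C$ let $A(x):=\{i\mid x\in K_i\}$ be the set of violated constraints. Let $\mathcal A$ be the family of those sets $A(x)$ that are minimal under inclusion.

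**Proposition 12** *For fixed $n$, the family $\mathcal A$ has $O\big(((m+p)\ell)^{2^n-1}\big)$ members. It can be listed in deterministic polynomial time, together with a point realizing each member.*

*Proof* For the bound, take $g_i:=g_{K_i\cap C}$ as in Step 1 of the proof of Theorem 7, together with the functions (3). If $A\in\mathcal A$, then by minimality

$$\{x\in\mathbb Z^n\mid g_j(x)>0\ \ \forall j\in\overline{1,p+m}\setminus A\}=\{x\in C\mid A(x)=A\}.$$

By Lemma 1, the least point of this set is determined by a pair $(J,t)$ with $|J|\le2^n-1$ and $t\in\{1,2,4,\dots,2^e\}^J$. This point in turn determines $A$. Since $e=O(\ell)$, the bound follows.

Suppose that $A_1,\dots,A_r\in\mathcal A$ have been found. Use Theorem 10 to look for $x\in C$ outside the convex sets $\bigcap_{i\in A_s}K_i$, $s\le r$. If there is none, the list is complete. Otherwise $A(x)$ contains no $A_s$. For each $i\in A(x)$, use Theorem 10 again to look for a point outside $K_i$ and outside all $K_j$ with $j\notin A(x)$. If one is found, replace $x$ by it and repeat. Each replacement strictly decreases $A(x)$, so after at most $p$ replacements $A(x)$ is a new member of $\mathcal A$. $\square$

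Thus, in fixed dimension, one can find in polynomial time a point of $C$ that lies in the fewest sets $K_i$. One can also decide whether any given monotone Boolean formula in the conditions $x\notin K_i$ has a solution in $C$, by testing it at the points supplied by Proposition 12.

For continuous variables, the convex hull of a reverse convex set was studied by Hillestad and Jacobsen [12]. Theorem 10 shows that, inside a rational polytope of fixed dimension, the hull of its integer points has a polynomial description, however complicated the integer hulls of the removed sets may be.
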